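# Max-Range BIQ: A Curse of Dimensionality for Server-side Decoding in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A client using Bisection Interval Quantization (BIQ) uploads a few bits per coordinate and one real number, the range. The weighted variant WBIQ keeps this message and changes only how the server reads it. We ask how far server-side changes can go when each client uses the tightest valid range, its largest absolute partial derivative. For smooth strongly convex losses, these messages determine the global optimum exactly, but extracting it takes exponentially many rounds. At any fixed resolution, and with a condition number of order $d^3$, the best server needs $(1/\varepsilon)^{\Theta(d)}$ rounds to reach accuracy $\varepsilon$ in dimension $d$. The lower bound allows randomization, unlimited computation and arbitrary broadcast models, and needs only two clients. The obstruction is that the message does not say which coordinate set the range. If clients append that index, which takes $\lceil\log_2d\rceil$ bits, then $\mathrm{poly}(d)\,\varepsilon^{-2}\log(1/\varepsilon)$ rounds per client suffice.

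## Introduction

Federated Learning (FL) trains a shared model on data that stays with its owners (McMahan et al. 2017), and updates are often quantized to save bandwidth. Stochastic rounding keeps them unbiased (Alistarh et al. 2017). Deterministic rounding has a smaller error per message, but its bias can prevent convergence on heterogeneous clients (Beznosikov et al. 2023; Li and Li 2023). Error feedback repairs this at the price of memory on every client (Karimireddy et al. 2019).

Gai et al. (2026) observe that a quantized update is only a message, so its decoder can be designed freely. Their BIQ client sends a range $R$ and the bisection path of each coordinate in $[-R,R]$. Their WBIQ server extracts a different estimate from the same message by counting digits. This suggests a question: **if the BIQ clients are left untouched, what can the best possible server achieve?**

Known non-convergence examples do not answer this, because they concern one update rule. A general server can remember every message, probe a client at models of its choice, and exploit the fact that the replies come from a gradient field. Indeed, it faces no error floor. The tightest range is $R=\|\nabla f_n(\theta)\|_\infty$, which is the metric slope of the loss for the $\ell_1$ distance, and slopes determine convex losses up to a constant (Daniilidis and Salas 2022; Thibault and Zagrodny 2023). What is unknown is the number of rounds.

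**Our Contribution.** First, we prove that every server has worst-case error at least of order $d^{-2}K^{-3/(d-2)}$ after $K$ rounds. To our knowledge, this is the first exponential query lower bound for recovering the gradient of a smooth strongly convex function from its exact slope. It holds even though the server also sees a quantized gradient. Second, we give a server with error $O(K^{-1/(2d)})$, so the optimal exponent is $\Theta(1/d)$. Third, we show that sending the index of a largest coordinate restores squared error $\widetilde O(1/K)$, with polynomial constants.

## Problem Definition

**Federated Learning.** A server and $N\ge2$ clients seek

$$\theta^*=\arg\min_{\theta\in\mathbb R^d}F(\theta),\qquad F=\frac1N\sum_{n=1}^Nf_n .$$

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm.

**Max-Range BIQ Clients.** On receiving $\theta$, client $n$ computes $g=\nabla f_n(\theta)$ and $R=\|g\|_\infty$. It divides $[-R,R]$ into $2^b$ equal cells by $b\ge1$ bisections, sending ties to the left. It uploads the exact value of $R$ and the cell of each coordinate of $g$. Up to the known learning rate and sign, this is the FedBIQ client with one full-batch local step and the smallest range that contains the update.

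**Arbitrary Servers.** In each of $K$ rounds the server broadcasts any $\theta\in\mathbb R^d$ and receives all $N$ messages. It then outputs $\hat\theta$. Its choices may depend on all earlier messages and on private randomness. FedBIQ and FedWBIQ are two such servers.

## Server-side Decoding of BIQ

We first outline how a loss can hide from its messages, and then state the convergence results. Complete proofs are in the Appendix.

### Hiding Process

When all partial derivatives are positive and nearly equal, every coordinate falls in the top cell. The server then learns the largest partial derivative, but not its direction. Our hard losses differ from one another only in this region. One coordinate acts as a clock, and the other $d-1$ act as registers.

**Copying.** Lemma 1 gives a family of functions of two variables, indexed by an almost arbitrary convex function, that all have the same largest partial derivative. With it, we build a loss whose $\ell_1$ steepest-descent path copies one register into another and shrinks the value by a factor $\rho<1$. A perturbation of the loss passes through this gadget without changing the range. In the direction of increasing clock, it is replaced by its Moreau envelope in one variable.

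**A Self-reproducing Dent.** A full cycle of copies applies the whole Moreau envelope and a rescaling. The dent $-\frac\delta2(W-\|z-v\|)_+^2$ is reproduced exactly by this operation, except in a tiny ball around its center $v$. We repair it in that ball and repeat the cycle at all scales. The dent changes the gradient on a wide region, while the messages change only in the tiny balls. There are exponentially many choices of $v$ for which these balls are disjoint.

### Convergence Analysis

**Assumption 1.** Each $f_n$ is $\mu$-strongly convex and $L$-smooth. We set $\kappa=L/\mu$.

**Assumption 2.** The minimizers of $F,f_1,\dots,f_N$ have norm at most $D$.

The server knows $\mu$, $L$ and $D$. Let $\mathcal E(K)$ be the infimum over $K$-round servers of the supremum of $\mathbb E\|\hat\theta-\theta^*\|$ over all instances satisfying these assumptions.

**Theorem 1 (Lower Bound for Every Server).** There is an absolute constant $C$ such that, for all $d\ge4$, $N\ge2$, $b\ge1$, $\kappa\ge C2^bd^3$ and $K\ge1$,

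$$\mathcal E(K)\ \ge\ \frac{D}{Cd^2}\,K^{-3/(d-2)} .$$

Thus error $D/(8Cd^2)$ already requires $2^{d-2}$ rounds. The only property of the code used in the proof is that it is constant on $((1-2^{-b})R,R]$. The theorem therefore also covers rounding to the nearest of $2^b$ equally spaced levels from $-R$ to $R$.

Heterogeneity is essential. If all clients hold the same loss, the step $\theta\leftarrow\theta-\frac R{dL}\operatorname{sign}(g)$ decreases it by at least $R^2/(2dL)$ and converges linearly.

Gai et al. obtain an $O(1/K)$ mean squared error when the bias in round $k$ is $O(1/k)$. They infer this decay from the range condition $R\le2^b\sqrt{12/d}\,\|g\|$, which the tight range satisfies whenever $d\le12\cdot4^b$. For $9\le d\le12\cdot4^b$, Theorem 1 shows that the range condition alone cannot give this rate uniformly over the class, whatever the server does.

**Theorem 2 (Exact Convergence).** Under Assumptions 1 and 2, a deterministic server that reads only the ranges achieves

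$$\|\hat\theta-\theta^*\|\ \le\ 12\,\kappa\,d^{1/4}D\,K^{-1/(2d)} .$$

In the regime of Theorem 1, the number of rounds needed for error $\varepsilon D$ therefore lies between $(Cd^2\varepsilon)^{-(d-2)/3}$ and $\lceil(12\kappa d^{1/4}/\varepsilon)^{2d}\rceil$.

**Theorem 3 (Convergence with the Index).** Suppose Assumptions 1 and 2 hold, and each message also contains an index $j$ with $|g_j|=R$. For every $b\ge1$ and $\varepsilon\in(0,1)$, a deterministic server reaches $\|\hat\theta-\theta^*\|\le\varepsilon D$ within

$$O\big(Nd^3\kappa^4\,\varepsilon^{-2}\log(2/\varepsilon)\big)$$

rounds.

This server reads only $R$, $j$ and the sign of $g_j$. Given the range, these $\lceil\log_2d\rceil+1$ bits permit exponentially faster worst-case learning than all $bd$ bits of the code. The results are purely theoretical, and we report no experiments.

## Related Work

**Biased Compression in FL.** Karimireddy et al. (2019), Beznosikov et al. (2023) and Li and Li (2023) show that particular methods fail under biased compression. Huang et al. (2022) prove polynomial lower bounds for worst-case compressors. Sangsiri and Tao (2026) study adversarially perturbed gradients. Our encoder is a fixed standard one, its replies determine the answer, and our lower bound covers all servers.

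**Determination by Slopes.** Boulmezaoud, Cieutat, and Daniilidis (2018) proved that the gradient norm determines a smooth convex function that is bounded below, up to a constant. Extensions to metric and Banach spaces are due to Daniilidis and Salas (2022) and Thibault and Zagrodny (2023). Daniilidis and Drusvyatskiy (2023) proved stability estimates in Hilbert spaces. These results take the slope as known on a whole region. Theorem 2 is a quantitative result of this kind, proved by the classical comparison argument for eikonal equations (Ishii 1987). Theorem 1 shows that for the maximum norm, determination cannot be made efficient.

**Proof Techniques.** Weisz, Amortila, and Szepesvári (2021) prove planning lower bounds using a hidden value that decays geometrically along uninformed paths. Our dent uses that idea. Their rewards are masked by noise, whereas our replies must agree exactly and come from convex losses. That convex gradient flows need not contract in non-Euclidean norms was shown by Ohta and Sturm (2012). Theorem 3 combines Gauss–Southwell descent (Nutini et al. 2015) with finite differences.

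## Conclusion

With the tight range, BIQ messages determine the federated optimum, yet no server can extract it in polynomially many rounds. The index of the largest coordinate removes the obstruction. We have not determined the constant in the exponent $\Theta(d)$. Our lower bound also does not cover other range rules, losses with Lipschitz Hessians, or resolutions with $2^b>\kappa/(Cd^3)$.

## References

Alistarh, D.; Grubic, D.; Li, J.; Tomioka, R.; and Vojnovic, M. 2017. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*.

Beznosikov, A.; Horváth, S.; Richtárik, P.; and Safaryan, M. 2023. On biased compression for distributed learning. *JMLR*, 24.

Boulmezaoud, T. Z.; Cieutat, P.; and Daniilidis, A. 2018. Gradient flows, second-order gradient systems and convexity. *SIAM J. Optim.*, 28: 2049–2066.

Daniilidis, A.; and Drusvyatskiy, D. 2023. The slope robustly determines convex functions. arXiv:2303.16277.

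Daniilidis, A.; and Salas, D. 2022. A determination theorem in terms of the metric slope. *Proc. AMS*, 150: 4325–4333.

Gai, L.; Yang, S.; Ren, X.; and Zhou, Z. 2026. BIQ: Bisection Interval Quantization for communication-efficient federated learning. Extended version: github.com/GaiLuyang/BIQ.

Huang, X.; Chen, Y.; Yin, W.; and Yuan, K. 2022. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*.

Ishii, H. 1987. A simple, direct proof of uniqueness for solutions of the Hamilton–Jacobi equations of eikonal type. *Proc. AMS*, 100: 247–251.

Karimireddy, S. P.; Rebjock, Q.; Stich, S.; and Jaggi, M. 2019. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.

Li, X.; and Li, P. 2023. Analysis of error feedback in federated non-convex optimization with biased compression: Fast convergence and partial participation. *ICML*.

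McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; and y Arcas, B. A. 2017. Communication-efficient learning of deep networks from decentralized data. *AISTATS*.

Nutini, J.; Schmidt, M.; Laradji, I.; Friedlander, M.; and Koepke, H. 2015. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*.

Ohta, S.; and Sturm, K.-T. 2012. Non-contraction of heat flow on Minkowski spaces. *Arch. Ration. Mech. Anal.*, 204: 917–944.

Sangsiri, N.; and Tao, Y. 2026. Distributed learning with adversarial gradient perturbations. arXiv:2605.03313.

Thibault, L.; and Zagrodny, D. 2023. Determining functions by slopes. *Commun. Contemp. Math.*

Weisz, G.; Amortila, P.; and Szepesvári, C. 2021. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.

# Appendix

## A Proof of Theorem 1

Let $m=d-2\ge2$, and write $\theta=(s,x)$ with $x=(x_0,\dots,x_m)$. Put $u_\pm=\max\{\pm u,0\}$, and let $x[i\leftarrow\xi]$ denote $x$ with $x_i$ replaced by $\xi$.

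The parameters $\sigma\in(0,\frac14]$ and $\delta\in(0,\delta_0]$ are chosen later, where $\delta_0\le\frac1{100}$ is a small absolute constant. Define

$$\gamma=2(1+\sigma),\qquad \rho=\sqrt{1-\delta/\gamma},\qquad W=\delta/24,\qquad I=[1-2W,\,1+2W].$$

Since $1-\rho\ge\delta/6=4W$, we have $\max\rho I\le\min I$.

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Our functions have Lipschitz gradients, and statements about their second derivatives hold almost everywhere.

We repeatedly use the envelope theorem in the following form.

**(E)** Let $\Gamma(\xi,u)$, with $\xi$ scalar, satisfy $\|\nabla^2\Gamma\|=O(1)$ and $\Gamma_{\xi\xi}\ge\frac12$. Its free minimizer $\bar\xi(u)$ is $O(1)$-Lipschitz. The minimum over $\xi\le y$ is attained at $\xi^*=\min\{y,\bar\xi(u)\}$. As a function of $(y,u)$, this minimum has gradient $\nabla\Gamma(\xi^*,u)$, which is $O(1)$-Lipschitz.

### A.1 Proof of Lemma 1

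Let $A(u)=\frac12u_-^2+\frac\sigma2u_+^2$ and $B(u)=\frac{1+\sigma}2u_+^2$.

**Lemma 1.** Let $\psi:\mathbb R\to\mathbb R$ have a Lipschitz derivative and satisfy $\psi''\ge\frac32+\sigma$. Define

$$H_\psi(r,y)=A(y-r)+\min_{z\le y}\{\psi(z)-B(z-r)\}.$$

Then, regardless of $\psi$,

$$\max\{\sigma\,\partial_rH_\psi,\ \partial_yH_\psi\}=\sigma|y-r|.$$

The second entry attains the maximum whenever $y\ge r$ and $y\ge\bar z$, where $\bar z$ is the free minimizer.

*Proof.* Put $u=y-r$ and $z^*=\min\{y,\bar z\}$. Since $B'(u)-A'(u)=|u|$, (E) gives

$$\sigma\partial_rH_\psi=\sigma|u|-\sigma\big(B'(u)-B'(z^*-r)\big)\le\sigma|u|,$$

with equality if $u\le0$ or $y\le\bar z$. It also gives $\partial_yH_\psi\le A'(u)\le\sigma|u|$, with equality if $u\ge0$ and $y\ge\bar z$. These cases cover the plane. ∎

### A.2 Proof of Lemma 2

Let $\mathcal V\subset\mathbb R^m$ be the ball of radius $W/4$ centered at $\mathbf 1+(W/2,0,\dots,0)$, and fix $v\in\mathcal V$. With $\ell=10\delta W$, let $\nu(z)=\|z\|$ for $\|z\|\ge\ell$, and $\nu(z)=(\|z\|^2+\ell^2)/(2\ell)$ otherwise. The dent is

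$$P(z)=-\tfrac\delta2\big(W-\nu(z-v)\big)_+^2 .$$

Set $P_m(x)=\rho^2P\big((x_0,\dots,x_{m-1})/\rho\big)$, and for $j=m,\dots,1$ set

$$P_{j-1}(x)=\min_\xi\Big\{P_j(x[j-1\leftarrow\xi])+\tfrac\gamma2(\xi-\rho x_j)^2\Big\}.$$

The function $P_j$ does not depend on $x_j$.

**Lemma 2.**

(a) $P$ and all $P_j$ have Hessian norm at most $\frac1{10}$. Their values and gradients have norm at most $\delta W$.

(b) $P_j(x)=0$ unless $x_0,\dots,x_{j-1}\in\rho I$ and $x_{j+1},\dots,x_m\in I$.

(c) $E(x):=P(x_1,\dots,x_m)-P_0(x)$ vanishes when $\|(x_1,\dots,x_m)-v\|\ge11\delta W$.

*Proof.* (a) Where $P\ne0$, we have

$$\nabla^2P=-\delta\nabla\nu\nabla\nu^\top+\delta(W-\nu)\nabla^2\nu,$$

whose eigenvalues lie in $[-\delta,\frac1{10}]$. The bounds on $P$ and $\nabla P$ are immediate.

Unrolling the recursion shows that $P_j$ is the Moreau envelope of $P_m$ in its last $m-j$ arguments, evaluated at $u=\rho(x_{j+1},\dots,x_m)$. An envelope is a minimum of translates plus constants. It therefore keeps the bounds on the value and gradient, and the upper Hessian bound.

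The quadratic form $-\frac\delta2\|\xi\|^2+\frac\gamma2\|\xi-u\|^2+\delta\|u\|^2$ is nonnegative, hence convex. Partial minimization preserves convexity, so the eigenvalues of $\nabla^2P_j$ are at least $-2\delta$.

(b) The objective of the envelope is strictly convex. If $P_m$ vanishes near the point with $\xi=u$, then that point is the minimizer and the value is zero. The claim follows because $P$ is supported in $I^m$.

(c) With $x'=(x_1,\dots,x_m)$, we have

$$P_0(x)=\rho^2\min_z\{P(z)+\tfrac\gamma2\|z-x'\|^2\}.$$

Let $a=\|x'-v\|$. If $a\ge W$, both $P_0(x)$ and $P(x')$ vanish.

If $11\delta W\le a<W$, take $z$ on the segment from $v$ to $x'$ at the distance $a'$ from $v$ given by $W-a'=(W-a)/\rho^2$. Then $a'\ge a-\delta W\ge\ell$ and $\gamma(a-a')=\delta(W-a')$. Hence $z$ is stationary, and so it is the minimizer. Its value is $-\frac\delta2(W-a)^2/\rho^2$, which gives $P_0(x)=P(x')$. ∎

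### A.3 Proof of Lemma 3

Fix a smooth nondecreasing $S:\mathbb R\to[0,2]$ that is the identity on $[\frac12,\frac32]$ and is constant on each of $(-\infty,0]$ and $[2,\infty)$. For a given $j\in\{1,\dots,m\}$, write

$$i=j-1,\qquad p=\rho S(x_j),\qquad y=x_i-p,\qquad G(z,r)=\tfrac\gamma2z^2-B(z-r).$$

Call $\varphi(x)$ a *$j$-input* if it satisfies

- $\|\nabla^2\varphi\|=O(1)$ and $\|\nabla\varphi\|=O(\delta)$;
- $\partial_i^2\varphi\ge-\frac12$;
- $\varphi=0$ unless $x_i\in\rho I$.

By Lemma 2, $P_j$ is a $j$-input. The copying operator is

$$T_j\varphi(r,x)=\min_{\xi\le x_i}\{\varphi(x[i\leftarrow\xi])+G(\xi-p,r)\}-\min_{\xi\le x_i}G(\xi-p,r).$$

Both objectives have curvature at least $\frac12$ in $\xi$. The second has free minimizer $\xi^\circ=p+r_-$. Let $\xi^\varphi$ be the free minimizer of the first.

**Lemma 3.** For every $j$-input $\varphi$:

(a) $\xi^\varphi=\xi^\circ$ if $\xi^\circ\notin\rho I$, and $\xi^\varphi\in\rho I$ otherwise. In particular, $|\xi^\varphi-\xi^\circ|\le4W$.

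(b) $\|\nabla^2T_j\varphi\|=O(1)$ and $\|\nabla T_j\varphi\|=O(\delta)$.

(c) $T_j\varphi=\varphi$ for $r\le-2$, and $T_j\varphi$ is independent of $r$ for $r\ge1$.

(d) $T_j\varphi=0$ unless $\min\{x_i,\xi^\circ\}\in\rho I$. Also, $\partial_iT_j\varphi=0$ when $x_i>\max\rho I$.

*Proof.* (a) The two strictly convex objectives agree outside $\rho I$. A critical point of either one there is the minimizer of both.

(b) First treat $p$ as an independent variable. By (E), both minima have $O(1)$-Lipschitz gradients. By (a), these gradients differ by $O(\delta)$. Substituting $p=\rho S(x_j)$ in the difference preserves both bounds.

(c) If $r\le-2$, then $\xi^\varphi=\xi^\circ\ge2$. Hence $T_j\varphi=\varphi(x[i\leftarrow\min\{x_i,\xi^\circ\}])=\varphi(x)$. If $r\ge1$, both minimizers are at most $p+4W<p+r$, where the term $B$ vanishes.

(d) If $\min\{x_i,\xi^\circ\}\notin\rho I$, then by (a) this point is the constrained minimizer of both objectives, and $\varphi$ vanishes there. Now let $x_i>\max\rho I$. If $\xi^\circ\in\rho I$, both constraints are slack. Otherwise $T_j\varphi=0$. ∎

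### A.4 Proof of Lemma 4

Fix a smooth step $\zeta:\mathbb R\to[0,1]$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[\frac12,\infty)$. Let $\Pi x=(x_m,x_0,\dots,x_{m-1})$. Define

$$\varphi_{j-1}=T_jP_j(1,\cdot)\quad(1\le j\le m),\qquad \varphi_\top=\varphi_0+\zeta(x_0)E,\qquad\varphi_m(x)=\rho^2\varphi_\top(\Pi x/\rho).$$

Call a function *confined* if it vanishes unless $x\ge0$, and if, for each $l$, its $x_l$-derivative vanishes where $x_l>2$.

**Lemma 4.** For $1\le j\le m$, the function $\varphi_j$ is a $j$-input and $T_j\varphi_j(1,\cdot)=\varphi_{j-1}$. The functions $\varphi_0,\dots,\varphi_m$, $\zeta(x_0)E$ and $T_j\varphi_j$ are confined.

*Proof.* We first record two properties of $\varphi_{j-1}$.

(i) *For $l\notin\{j-1,j\}$, it obeys the same support restriction on $x_l$ as $P_j$, and $\partial_l^2\varphi_{j-1}\ge-\frac1{10}$.* The first claim follows from the definition. The second holds because $P_j+G+x_l^2/20$ is jointly convex in $(\xi,x_l)$.

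(ii) *$\varphi_{j-1}=P_{j-1}$ when $x_{j-1}\ge\min I$.* By continuity, assume $x_{j-1}>\min I\ge\max\rho I$. If $x_j\notin I$, then $\xi^\circ=p\notin\rho I$ and both sides vanish. If $x_j\in I$, then $p=\rho x_j$, both constraints are slack, and $B$ vanishes near the minimizers. The definition of $\varphi_{j-1}$ then reduces to that of $P_{j-1}$.

For $1\le j<m$, property (i) and Lemma 3(b) show that $\varphi_j$ is a $j$-input. Since $m\ge2$, property (i) applies to $\varphi_0$ with $l=m$. So $\varphi_\top$ vanishes unless $x_m\in I$, and $\partial_m^2\varphi_\top\ge-\frac3{10}$. Hence $\varphi_m$ is an $m$-input. The constants do not accumulate with $j$, because each $\varphi_{j-1}$ is defined directly from $P_j$.

By (ii), we have $\varphi_j=P_j$ when $x_j\ge\min I$. For $j=m$, this uses $\varphi_\top=P(x_1,\dots,x_m)$ on $\{x_0\ge\min I\}$. Therefore $T_j\varphi_j=T_jP_j$ when $x_j\ge\min I$. When $x_j<\min I$ and $r=1$, we have $\xi^\circ<\min\rho I$, so both vanish by Lemma 3(d). This proves $T_j\varphi_j(1,\cdot)=\varphi_{j-1}$.

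Finally, Lemma 3(d) shows that $\varphi_{j-1}\ne0$ forces $x_{j-1}>0$ and $x_j>0$, and that $\varphi_{j-1}$ is constant in $x_{j-1}$ above $2$. It is constant in $x_j$ above $2$ because $S$ is. With (i), this makes $\varphi_{j-1}$ confined. The functions $\zeta(x_0)E$ and $\varphi_m$ are then confined by their definitions. The function $T_j\varphi_j$ inherits confinement from $\varphi_j$ in the coordinates $l\ne i$, and Lemma 3(d) gives it in coordinate $i$. ∎

### A.5 Proof of Lemma 5

**The perturbation.** Let $r_0=28(m+1)/(1-\rho)=O(d/\delta)$. Split the clock interval $[\rho r_0,r_0]$, called *stage 0*, into $2m+2$ slabs of length $14$. In formulas for a single slab, $r\in[-7,7]$ is measured from its center. In order of increasing clock, define $\phi_v(r,x)$ as follows.

| Slabs | Value of $\phi_v$ |
|---|---|
| $m+1$ rescaling slabs | $\varphi_m(x)$ |
| copying slabs $j=m,\dots,1$ | $T_j\varphi_j(r,x)$ |
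| one repair slab | $\varphi_0(x)+\zeta(r)\zeta(x_0)E(x)$ |

By Lemmas 3 and 4, the pieces match and are independent of $r$ near the slab ends. The function $\phi_v$ is confined, and $\|\nabla^2\phi_v\|\le C_1$ for an absolute constant $C_1$. Taking $\delta_0$ small gives $\|\nabla\phi_v\|\le\frac12$.

**The base function.** Put $M=16C_1^2+2C_1+4$. Fix a smooth $w$ such that $w(u)-Mu^2$ has compact support, $w''\ge M$ everywhere, and $w'\le-2$ on $[0,3]$. Such a $w$ is obtained by adding a sufficiently dilated bump to $Mu^2$.

The base function $h_0$ starts stage 0 as $\sum_l\rho^2w(x_l/\rho)$. Each rescaling slab changes one summand to $w(x_l)$, by a convex combination with weight $\zeta(r)$. In the repair slab, $h_0=\sum_lw(x_l)$. In copying slab $j$,

$$h_0=\sum_lw(x_l)+\beta(r)\chi(x_i)\big[q(r,y)-w(x_i)\big]+\tilde\beta(r)J(x_j),$$

where

$$q(r,y)=A(y-r)+\min_{z\le y}G(z,r)+\tfrac12(y-4)_+^2 .$$

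The auxiliary functions are smooth and compactly supported, and $\beta,\tilde\beta,\chi$ take values in $[0,1]$. They are chosen in the following order.

1. $\beta=1$ on $[-5,5]$, with support in $[-6,6]$. Likewise $\tilde\beta=1$ on $[-6,6]$, with support in $(-7,7)$.
2. $\chi=1$ on $[-10,10]$, and $|2\chi'\partial_i(q-w)+\chi''(q-w)|\le\frac14$ for $|r|\le6$. A slowly varying function of $\log|x_i|$ achieves this, because $q-w=O(x_i^2)$ and $\partial_i(q-w)=O(|x_i|)$ for $|x_i|\ge10$.
3. $J''\ge-1$ everywhere, while $J''\ge C_J$ and $J'\le-C_J$ on $[0,2]$. Here $C_J$ is an absolute constant, large compared with all earlier choices. Such a $J$ exists because its negative curvature can be spread over a long interval.

**The losses.** Let $h_v=h_0+\phi_v$. Extend each $h\in\{h_0,h_v\}$ to all $r>0$ by

$$h(\rho r,\rho x)=\rho^2h(r,\Pi x),\tag{1}$$

and set $h=M\|x\|^2$ for $r\le0$. The definitions match at the stage boundaries.

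On stage 0, the function $h-M\|x\|^2$ and its gradient are bounded. By (1), both tend to zero uniformly as $r\downarrow0$, so $h$ is $C^1$. With $t=s+\sum_lx_l$ and $\Lambda\ge2$, define

$$f^v(s,x)=\tfrac\Lambda2t^2+h_v(\sigma s,x),\qquad f^0(s,x)=\tfrac\Lambda2t^2+h_0(\sigma s,x).$$

**Lemma 5.** For a suitable $\sigma=\Theta(1/d)$, the functions $f^0$ and $f^v$ are $\frac\sigma{12d}$-strongly convex and $(\Lambda d+O(1))$-smooth, with minimizer $0$.

*Proof.* By construction, $\|\nabla^2h\|=O(1)$. We claim that for an absolute constant $C_4\ge1$ and every direction $(a,e)$ in the variables $(r,x)$,

$$\nabla^2h[(a,e),(a,e)]\ \ge\ \tfrac\sigma2\|e\|^2-C_4a^2.\tag{2}$$

By (1), it suffices to check stage 0. In the rescaling and repair slabs, the Hessian in $x$ is at least $M-C_1$, and Young's inequality gives (2).

Consider copying slab $j$. We treat $h_v$; the same argument with zero input treats $h_0$. Let

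$$\mathcal T=\{r<y<4,\ x_i>\xi^{\varphi_j}\}.$$

Almost everywhere outside $\mathcal T$, we have $\partial_i^2(q+\phi_v)\ge\frac12$. Indeed, $q+\phi_v$ is the sum of three terms that are convex in $x_i$:

- $A(y-r)$, which has curvature $1$ when $y<r$;
- the first minimum in $T_j\varphi_j$, which has curvature at least $\frac12$ when $x_i<\xi^{\varphi_j}$;
- $\frac12(y-4)_+^2$, which has curvature $1$ when $y>4$.

We also have $w''+\partial_i^2\phi_v\ge\frac12$. Taking the convex combination with weight $\beta\chi$ and using the choice of $\chi$, we get $\partial_i^2h\ge\frac14$ outside $\mathcal T$.

On $\mathcal T$, Lemma 3(a) gives $r_--4W<y<4$. Hence $|r|<5$ and $|x_i|<10$, so $\beta\chi=1$ and $\partial_ih=\sigma(y-r)$.

Let $e'$ be $e$ without $e_i$, and let $\omega$ be the indicator of $\{|r|\le6,\ x_j\in[0,2]\}$. Omit the term $\tilde\beta J$ for now. For an absolute constant $C_2$ independent of $J$, the Hessian has the following bounds.

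- On directions with $e_i=0$, it is at least $(M-2C_1)\|e'\|^2-C_2(a^2+\omega e_j^2)$.
- Outside $\mathcal T$, the derivative of $\partial_ih$ along $(a,e')$ has magnitude at most $C_1\|e'\|+C_2(|a|+\omega|e_j|)$.
- On $\mathcal T$, that derivative has magnitude at most $\sigma C_2(|a|+\omega|e_j|)$.

Apply $\lambda e_i^2+2e_iX\ge\frac\lambda2e_i^2-2X^2/\lambda$ with $\lambda=\partial_i^2h$. In both regions, the form is at least

$$\tfrac\sigma2e_i^2+4\|e'\|^2-C_3(a^2+\omega e_j^2),$$

where $C_3$ is independent of $J$. The term $\tilde\beta J$ adds at least $(C_J\omega-2)e_j^2-O(a^2)$. Taking $C_J\ge C_3$ proves (2).

Enlarge $C_4$ so that $|\partial_rh|\le C_4$ on stage 0, and set $\sigma=1/(8C_4d)$. For a direction $(\dot s,e)$, put $\dot t=\dot s+\sum_le_l$. Then $\dot s^2\le2\dot t^2+2d\|e\|^2$. By (2), the Hessian form of the loss is at least

$$\Lambda\dot t^2+\tfrac\sigma2\|e\|^2-C_4\sigma^2\dot s^2\ \ge\ \dot t^2+\tfrac\sigma4\|e\|^2\ \ge\ \tfrac\sigma{12d}\big(\dot s^2+\|e\|^2\big).$$

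The smoothness bound follows from $\|\nabla^2h\|=O(1)$. The gradient vanishes at the origin. ∎

### A.6 Proof of Lemma 6

Let $Z_v$ consist of the points of the repair slab with $\|(x_1,\dots,x_m)-v\|\le11\delta W$, together with their images in all other stages under the symmetry in (1). If $\|v-v'\|>22\delta W$, then $Z_v$ and $Z_{v'}$ are disjoint.

**Lemma 6.** For a suitable $\Lambda=\Theta(2^b)$, clients holding $f^v$ and $f^0$ send identical messages at every point with $(\sigma s,x)\notin Z_v$.

*Proof.* The gradients agree if $s\le0$ or if some $x_l<0$. By (1), it remains to consider stage 0 with $x\ge0$.

**The codes.** In this region $t\ge\max\{1,\|x\|_\infty\}$. So every partial derivative of $h_0$ and $h_v$ has magnitude at most $C_5t$, for an absolute constant $C_5\ge1$. Take $\Lambda=2^{b+1}C_5$. All partial derivatives of both losses are then positive, and the ratio of any two exceeds $1-2^{-b}$. Every coordinate thus falls in the top cell.

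**The ranges.** It follows that the range equals

$$\Lambda t+\max\{\sigma\partial_rh,\ \partial_0h,\dots,\partial_mh\}.\tag{3}$$

Recall that $|\sigma\partial_rh|\le\frac14$ and $\|\nabla\phi_v\|\le\frac12$. Hence a coordinate $l$ with $\partial_lh_0\le-1$ cannot attain the maximum in (3) for either function. Call such a coordinate *inactive*.

Let $l$ be any register, except the register $i$ of a copying slab. If $\partial_l\phi_v\ne0$, then $x_l\in[0,2]$ by confinement. The choice of $w$ then makes $l$ inactive. For $l=j$ in a copying slab, we also use that the extra term $-\beta\chi\rho S'\partial_yq+\tilde\beta J'$ is nonpositive when $C_J$ is large.

So each such register either has the same derivative for both functions or is inactive. In the rescaling and repair slabs, we have $\partial_r\phi_v=0$ outside $Z_v$, and the ranges agree.

In a copying slab, it remains to compare $\max\{\sigma\partial_rh,\partial_ih\}$ for the two functions.

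*Case 1: $|r|<5$, $|x_i|<10$ and $y\le4$.* Freeze all registers except $x_i$. Up to a constant and the term $\frac12(y-4)_+^2$, whose gradient vanishes here, $h$ equals $H_\psi(r,y)$. For $h_0$ we have $\psi(z)=\frac\gamma2z^2$, and for $h_v$ we have $\psi(z)=\frac\gamma2z^2+\varphi_j(x[i\leftarrow z+p])$. By Lemma 1, both maxima equal $\sigma|y-r|$.

*Case 2: Case 1 fails and $\partial_i\phi_v\ne0$.* Then $x_i\in[0,2]$ and $|y|\le2$, so $|r|\ge5$ and $\partial_r\phi_v=0$. If $r\ge5$, then $\partial_yq\le y-r\le-3$. If $r\le-5$, then $\partial_yq=(\gamma-1)y+r\le-2$. Since $\partial_ih_0=\beta\partial_yq+(1-\beta)w'(x_i)$, coordinate $i$ is inactive.

*Case 3: Case 1 fails, $\partial_i\phi_v=0$ and $\partial_r\phi_v\ne0$.* Then $|r|\le2$ and $x_i\ge0$, so $y>4$. For $x_i\le10$, the last claim of Lemma 1 gives, for both functions,

$$\partial_ih=\sigma(y-r)+(y-4)\ge\sigma\partial_rh .$$

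For $x_i>10$, convexity in $x_i$ gives $\partial_ih\ge4>\sigma\partial_rh$. Thus both maxima equal the common value $\partial_ih_0$.

In the remaining case, $\partial_i\phi_v=\partial_r\phi_v=0$, and there is nothing to compare. ∎

### A.7 Proof of Theorem 1

Take $\delta=\delta_0(2K)^{-1/m}$. By a volume argument, $\mathcal V$ contains at least $(92\delta)^{-m}\ge2K$ points at pairwise distance at least $23\delta W$. Their sets $Z_v$ are disjoint.

**The instances.** Let $\theta^\circ=(r_0/\sigma,\mathbf 1)$, so that $\|\theta^\circ\|=O(d^2/\delta)$. In instance $v$, assign the losses as follows:

- $\lfloor N/2\rfloor$ clients hold $f^v(\theta)$;
- $\lfloor N/2\rfloor$ clients hold $f^0(2\theta^\circ-\theta)$;
- the remaining client, if any, holds $f^0(\theta-\theta^\circ)$.

Instance $0$ uses $f^0$ in place of $f^v$, and its optimum is $\theta^\circ$. Let $F_v$ and $\theta_v^*$ be the objective and optimum of instance $v$.

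Near $\theta^\circ$, we have $f^v-f^0=P(x_1,\dots,x_m)$. Therefore

$$\nabla F_v(\theta^\circ)=\tfrac{\lfloor N/2\rfloor}N\big(0,0,\nabla P(\mathbf 1)\big).$$

Strong convexity gives $\|\theta_v^*-\theta^\circ\|\le12d\delta W/\sigma\le\|\theta^\circ\|$. So Assumption 2 holds with $D_0=2\|\theta^\circ\|$. By Lemmas 5 and 6, the condition number is $O(2^bd^3)$.

**Separation.** For $v\in\mathcal V$, we have $W/4\le v_1-1\le\|v-\mathbf 1\|\le3W/4$. Hence $|\partial_1P(\mathbf 1)|\ge\delta W/12$.

The function $(\partial_{x_1}-\partial_s)F_v$ is $O(1)$-Lipschitz, because the terms in $t$ cancel. It vanishes at $\theta_v^*$ and has magnitude at least $\delta W/36$ at $\theta^\circ$. Thus

$$\|\theta_v^*-\theta^\circ\|=\Omega(\delta^2)=\Omega(D_0\delta^3/d^2).$$

**Indistinguishability.** Run any server on instance $0$. Each broadcast lies in at most one $Z_v$. So for some $v$, all $K$ broadcasts avoid $Z_v$ with probability at least $\frac12$.

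On that event, Lemma 6 and induction over the rounds show that the server, run with the same randomness, produces the same output on instance $v$. Its expected errors on the two instances therefore sum to at least $\frac12\|\theta_v^*-\theta^\circ\|$. One of them is $\Omega(D_0d^{-2}K^{-3/m})$.

Finally, rescale the argument and the values of all losses to obtain the prescribed $D$ and $L$. This multiplies the ranges by a known constant and leaves the codes and the condition number unchanged. ∎

## B Proof of Theorem 2

Write $\mathcal B(a)$ for the ball of radius $a$ about the origin, and $f^*=\min f$. Strong convexity gives

$$\|\nabla f\|_\infty\ge\sqrt{2\mu(f-f^*)/d}.\tag{4}$$

**Lemma 7.** Let $f$ and $\tilde f$ satisfy Assumption 1, with minimizers $z,\tilde z\in\mathcal B(D)$. Suppose their ranges differ by at most $\eta>0$ on $\mathcal B(3\sqrt\kappa D)$. Then the oscillation of $\tilde f-f$ on $\mathcal B(D)$ is at most $6\eta D\sqrt{d\kappa}+d\eta^2/\mu$.

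*Proof.* The set $\mathcal S=\{f-f^*\le2LD^2\}$ contains $\mathcal B(D)$ and lies in $\mathcal B(3\sqrt\kappa D)$. Put $a=2\eta\sqrt{d/\mu}$, and maximize $\tilde f-f-a\sqrt{f-f^*}$ over $\mathcal S$.

At a maximizer other than $z$, the Lagrange condition reads

$$\nabla\tilde f=\Big(1+\lambda+\frac a{2\sqrt{f-f^*}}\Big)\nabla f,\qquad\lambda\ge0.$$

By (4), the ranges would then differ by at least $\sqrt2\eta$, a contradiction. So $z$ is the maximizer, and on $\mathcal B(D)$,

$$\tilde f-f\le(\tilde f-f)(z)+3\eta D\sqrt{d\kappa}.$$

By symmetry, $\tilde f-f\ge(\tilde f-f)(\tilde z)-3\eta D\sqrt{d\kappa}$ there. Finally, (4) gives

$$(\tilde f-f)(z)-(\tilde f-f)(\tilde z)=[\tilde f(z)-\tilde f^*]+[f(\tilde z)-f^*]\le d\eta^2/\mu.\qquad∎$$

*Proof of Theorem 2.* The ball $\mathcal B(3\sqrt\kappa D)$ has a $\Delta$-net with at most $K$ points, where $\Delta=9\sqrt\kappa DK^{-1/d}$. The server broadcasts these points. It picks any instance that satisfies both assumptions and matches the observed ranges, and outputs the minimizer $\hat\theta$ of that instance's objective $\tilde F$.

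Ranges are $L$-Lipschitz, so Lemma 7 applies to each client with $\eta=2L\Delta$. By strong convexity,

$$\mu\|\hat\theta-\theta^*\|^2\le(\tilde F-F)(\theta^*)-(\tilde F-F)(\hat\theta)\le\mu D^2(12X+4X^2),$$

where $X=9\kappa^2\sqrt d\,K^{-1/d}$. If $X\le1$, this gives $\|\hat\theta-\theta^*\|\le4D\sqrt X$. If $X>1$, the same bound follows from $\|\hat\theta-\theta^*\|\le2D$. ∎

## C Proof of Theorem 3

**Estimating a loss value.** Fix a client loss $f$, a point $\theta\in\mathcal B(2D)$ and a step $\eta\le D/\sqrt{d\kappa}$. Starting at $\theta$, the server repeatedly moves the reported coordinate $j$ by $-\eta\operatorname{sign}(g_j)$. It reads this sign from the first bisection bit, and stops once $R\le2L\eta$.

Each step lowers $f$ by an amount in $[\eta R-L\eta^2/2,\ \eta R]$, and hence by at least $\frac34\eta R$. By (4), the quantity $\sqrt{f-f^*}$ drops by at least $\frac\eta2\sqrt{\mu/d}$ per step. It is initially at most $3D\sqrt{L/2}$, so there are at most $5D\sqrt{d\kappa}/\eta$ steps.

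At the end, (4) gives $f-f^*\le2d\kappa L\eta^2$. Therefore the sum of $\eta R$ over the steps estimates $f(\theta)-f^*$ to within $5LD\eta\sqrt{d\kappa}$.

**Estimating a gradient.** Set $u=\varepsilon/(2\kappa\sqrt d)$ and $\eta=u^2D/(20\sqrt{d\kappa})$. At any $\theta\in\mathcal B(D)$, forward differences with spacing $uD$ estimate each partial derivative to within

$$\frac{LuD}2+\frac{10LD\eta\sqrt{d\kappa}}{uD}=LuD.$$

Treating the clients in turn yields $\nabla F(\theta)$ to within $\varepsilon LD/(2\kappa)$. This takes $O(Nd^3\kappa^3\varepsilon^{-2})$ rounds.

**Optimizing.** Starting from $\theta^0=0$, run gradient descent with these estimates, using step $1/L$ and projection onto $\mathcal B(D)$. Then

$$\|\theta^{k+1}-\theta^*\|\le(1-1/\kappa)\|\theta^k-\theta^*\|+\varepsilon D/(2\kappa).$$

After $\lceil\kappa\ln(2/\varepsilon)\rceil$ iterations, the error is at most $\varepsilon D$. ∎
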